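\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ru}{\mathcal{R}_N^{\rm unif}}
\newcommand{\Rf}{\mathcal{R}_N^{\rm free}}

\title{Sharp Lower Bounds for Singularity Splitting Methods\\ with Sampled Diffusion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine the best worst-case $H^1$ error that singularity splitting can achieve when the diffusion coefficient is sampled. The source is a nonnegative measure $\mu$ with compact porous support, e.g., a combination of point, line and surface sources. The coefficient ranges over a ball of $W^{m,r}(\Omega)$, $\Omega\subset\mathbb{R}^d$, with $r>2$ and $mr>d$. To produce one value of its approximation, a method may read the coefficient at $N$ sampling points and on a uniformly porous set of its choice. This covers the singularity splitting deep Ritz method with any network, penalty parameter and optimizer. For uniform sampling we prove matching upper and lower bounds for every such $\mu$. For a point source in three dimensions and $W^{2,3}$ coefficients, the optimal error is of order $N^{-1/6}$, whereas graded sampling gives $N^{-2/3}$. The error is finite exactly when $\mu\in W^{-1-m,p}$, with $1/p+1/r=1/2$. Otherwise every method in the class has an infinite $H^1$ error for some fixed coefficient. For $m=2$ a splitting in closed form reaches this threshold. With $C^2$ coefficients, the last possible dimension is five for points and six for line segments.
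\end{abstract}

\section{Introduction}

The solution of an elliptic equation with a point or line source usually has infinite energy, so solvers based on the Ritz functional, e.g., the deep Ritz method \cite{EYu}, do not apply to it. Singularity splitting repairs this. One subtracts an explicit function that carries the singularity, and approximates the remainder in $H^1$. Hu, Jin and Zhou \cite{HJZ} combined this idea with neural networks (NNs) and uniform Monte Carlo sampling, for variable coefficients and in arbitrary dimension. The result is the singularity splitting deep Ritz method (SSDRM).

Their theory has two restrictions. First, for a point source and a coefficient in $W^{2,r}$, $r\ge d$, the remainder is shown to be in $H^1$ only for $d=2,3$, unless the coefficient is constant near the source \cite[Corollary 3.1]{HJZ}. Second, their $H^1$ error estimate \cite[Theorem 5.2]{HJZ} requires the source term of the remainder to be bounded, which is again ensured by a locally constant coefficient. We ask how far these restrictions can be relaxed by a better splitting, a better solver or a better analysis.

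\subsection{Mathematical formulation}\label{sec:form}

Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be a bounded smooth domain. We consider the problem
\begin{equation}\label{problem}
 -\nabla\cdot(\kappa\nabla u_\kappa)=\mu\quad\mbox{in }\Omega,\qquad u_\kappa=0\quad\mbox{on }\partial\Omega.
\end{equation}
Its solution is $u_\kappa=\int G_\kappa(\cdot,y)\dd\mu(y)$, where $G_\kappa$ is the Dirichlet Green's function. Fix an integer $m\ge1$ and exponents $r,p$ with
\[
 2<r\le\infty,\qquad mr>d,\qquad \tfrac1p+\tfrac1r=\tfrac12 .
\]
The coefficient ranges over the class
\[
 \K=\{\kappa\in W^{m,r}(\Omega):\ \tfrac12\le\kappa\le2,\ \|\kappa-1\|_{W^{m,r}(\Omega)}\le1\},
\]
where for $r=\infty$ we also require $\kappa\in C^m(\overline\Omega)$. The setting of \cite{HJZ} corresponds to $m=2$.

A set $E\subset\mathbb{R}^d$ is \emph{$\lambda$-porous} if every ball of radius $t\le1$ contains a ball of radius $\lambda t$ that misses $E$. It is \emph{porous} if this holds for some $\lambda>0$. Finite sets, segments and compact smooth submanifolds of positive codimension are porous. The union of a $\lambda$-porous and a $\lambda'$-porous set is $\lambda\lambda'$-porous. Throughout, $\mu\ne0$ is a finite nonnegative Borel measure, and its support $\Lambda$ is a compact porous subset of $\Omega$.

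Earlier work on splitting mostly studies particular constructions. Gjerde et al.\ \cite{Gjerde} treated line sources in three dimensions with $\kappa\in W^{2,\infty}$. For smooth coefficients, Hadamard's parametrix \cite{Hadamard} describes a point singularity to any order. Chen et al.\ \cite{CDRZ} recently used an iterated Laplace parametrix to learn Green's functions for analytic coefficients. Mesh grading at a point source is well established for finite elements \cite{Apel}. Wu and Zhang \cite{WZ} split the flux of a planar point source, proved a sharp rate for a mixed method on quasi-uniform meshes, and improved it by grading.

Lower bounds that hold for all algorithms are known when the right-hand side is sampled and the solution has finite energy. Lu et al.\ \cite{Lu} treat noisy samples, and Bonito et al.\ \cite{BDPS} exact ones. The closest result to ours is due to Krieg, Novak and Sonnleitner \cite{KNS}. They showed that uniform random points are as good as optimal points for recovering a $W^{m,r}$ function in $L^q$, unless $q=r=\infty$. Together with the perturbation theory in \cite{BDN}, this bounds the error caused by sampling $\kappa$ when $\nabla u_\kappa\in L^2(\Omega)$. It gives no bound for a point source, or for a line source with $d\ge3$. We are not aware of an earlier lower bound for problem \eqref{problem} that allows the splitting to be chosen freely.

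\subsection{Contributions and organization}

We study \emph{admissible} methods, which compute the approximation at a point $x$ by reading $\kappa$ at $N$ sampling points and on a $\lambda$-porous set. That set may depend on $x$ and may be chosen adaptively; see Definition \ref{def:adm}. The results are expressed by an explicit sum $\E(h)$ of local masses of $\mu$, defined in \eqref{eqn:E}. Under the assumptions of Section \ref{sec:form}, we prove the following.
\begin{itemize}
\item[(i)] With $N$ uniform random points, the smallest worst-case root mean square $H^1(\Omega)$ error of an admissible method is of exact order $\E(N^{-1/d})$ (Theorem \ref{thm:unif}).
\item[(ii)] This quantity is finite if and only if $\mu\in W^{-1-m,p}(\mathbb{R}^d)$. If it is infinite, then for each admissible method there is one $\kappa\in\K$ for which the error is almost surely not in $H^1(\Omega)$ (Theorem \ref{thm:none}). If it is finite and $m=2$, a classical closed formula leaves an $H^1$ remainder (Proposition \ref{prop:closed}).
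\item[(iii)] For Ahlfors regular sources we compute the exponent in (i). Apart from one borderline case, we also find the optimal order for freely chosen sampling points (Theorem \ref{thm:reg}). Uniform sampling can lose a power of $N$ whichever admissible splitting is used.
\end{itemize}
The lower bounds apply to SSDRM. The upper bounds show that the lower bounds are sharp among admissible methods. They use an exact solve with an interpolated coefficient, and we do not claim that the empirical Ritz loss attains them.

Section \ref{sec:model} defines the class of methods. Section \ref{sec:split} collects potential estimates and treats the closed formula. Section \ref{sec:lower} constructs the hard coefficients, and Section \ref{sec:error} derives the rates. Constants $c,C>0$ may depend on $\Omega,\mu,m,r,\lambda$, but not on $\kappa$, $N$, the method or the scales $h,\tau$ used below. We write $a\asymp b$ for $cb\le a\le Cb$, and set $D(x)=\dist(x,\Lambda)$. The Hardy--Littlewood maximal operator is denoted by $M$, and the fundamental solution of $-\Delta$ by $\Phi$.

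\section{The Information Used by Splitting Methods}\label{sec:model}

For $\mu=\delta_{x_0}$, SSDRM returns $\widehat u(x)=\kappa(x)^{-1}\Phi(x-x_0)+v_\theta(x)$, where $v_\theta$ is an NN trained on an empirical Ritz loss. The loss involves $\kappa$, $\nabla\kappa$ and $\Delta\kappa$ at uniform random points of $\Omega$, and $\kappa$ at points of $\partial\Omega$. Hence $\widehat u(x)$ does not change if $\kappa$ is modified away from the interior samples and from $\partial\Omega\cup\{x\}$. The next definition keeps only this property. The variable $\omega$ stands for all random choices of the method.

\begin{definition}\label{def:adm}
An admissible method with $N$ nodes and porosity $\lambda$ consists of jointly measurable maps $X_1(\kappa,\omega),\dots,X_N(\kappa,\omega)\in\Omega$ and $\widehat u_\kappa(x,\omega)\in\mathbb{R}$, for $\kappa\in\K$ and $x\in\Omega\setminus\Lambda$, with the following property. For each $(x,\kappa,\omega)$ there is a $\lambda$-porous set $E=E(x,\kappa,\omega)$ such that
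\[
 \widehat u_{\kappa'}(x,\omega)=\widehat u_\kappa(x,\omega)
\]
for every $\kappa'\in\K$ for which $\operatorname{supp}(\kappa'-\kappa)$ misses $E$ and all the nodes $X_i(\kappa,\omega)$. The method is uniform if the nodes do not depend on $\kappa$ and are independent and uniformly distributed in $\Omega$.
\end{definition}

An admissible method knows $\mu$ and $\Omega$, may use derivatives of $\kappa$ wherever it reads $\kappa$, and has unlimited computing power. For small $\lambda$, SSDRM is uniform and admissible for point and line sources, with any architecture, penalty parameter and optimizer. If points are redrawn during training, $N$ counts all of them. The value $\widehat u_\kappa(x)$ may also involve exact integrals of $\kappa$ over $\Lambda$, over $\partial\Omega$, or over a bounded number of segments depending on $x$, such as the rays in Hadamard's construction. Exact volume integrals of $\kappa$ are not allowed. Some restriction of this kind is needed, since otherwise $u_\kappa$ itself would be a singular part.

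We write $e_\kappa=u_\kappa-\widehat u_\kappa$, and set $\|e_\kappa\|_{H^1(\Omega)}=\infty$ if $e_\kappa\notin H^1(\Omega)$. The optimal error of uniform methods is
\[
 \Ru=\inf\ \sup_{\kappa\in\K}\big(\mathbb{E}\|e_\kappa\|_{H^1(\Omega)}^2\big)^{1/2},
\]
where the infimum is over uniform admissible methods with $N$ nodes and porosity $\lambda$. This is the error criterion of \cite[Theorem 5.2]{HJZ}. The infimum over all admissible methods with $N$ nodes and porosity $\lambda$ is denoted by $\Rf$. Here $\lambda$ is fixed independently of $N$. The lower bounds hold for every $\lambda>0$. For the upper bounds we assume throughout that $\lambda\le\lambda_0$, with the constant $\lambda_0$ of Lemma \ref{lem:rec}.

Fix a power of two $L\ge\max(1,\operatorname{diam}\Omega)$, and let $\mathcal{D}$ be the family of half-open dyadic cubes $R$ of side $\ell_R\le L$. Let $kR$ be the cube with the same center and side $k\ell_R$. For $0<h\le1$ define
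\begin{equation}\label{eqn:E}
 \theta_R=\ell_R^{1-d}\mu(3R),\qquad
 \E(h)=\Big(\sum_{R\in\mathcal{D}}\big(\min(\ell_R,h)^m\theta_R\big)^p|R|\Big)^{1/p}.
\end{equation}
We write $\E_\tau(h)$ for the finite quantity obtained by summing over $\ell_R\ge\tau$ only. Clearly $\E(h)\le\E(h')\le(h'/h)^m\E(h)$ for $h\le h'$. By Wolff's inequality \cite{HW}, \cite[Section 4.5]{AH}, a compactly supported nonnegative measure belongs to $W^{-k,p}(\mathbb{R}^d)$ if and only if $\sum_{R\in\mathcal{D}}(\ell_R^{k-d}\mu(3R))^p|R|<\infty$. Thus
\begin{equation}\label{eqn:finite}
 \E(h)<\infty\quad\Longleftrightarrow\quad\mu\in W^{-1-m,p}(\mathbb{R}^d).
\end{equation}

\section{Singularity Splitting for Measure Sources}\label{sec:split}

\subsection{Green's function and potential estimates}

The class $\K$ is bounded in $C^{0,\gamma}(\overline\Omega)$ for some $\gamma\in(0,1)$. Hence the following standard facts hold uniformly on $\K$ and on its closure $\overline\K$ in $C(\overline\Omega)$. First, by \cite{GW} for $d\ge3$ and \cite{DM} for $d\ge2$,
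\begin{equation}\label{eqn:green}
 |\nabla_yG_\kappa(y,x)|\le C|x-y|^{1-d},\qquad\mbox{so that}\quad
 |\nabla u_\kappa(x)|\le CI(x),\quad I(x):=\int|x-y|^{1-d}\dd\mu(y).
\end{equation}
Second, if $\nabla\cdot(\kappa\nabla v)=0$ in $B(z,2t)\subset\Omega$, then by \cite[Theorem 8.32]{GT}
\begin{equation}\label{eqn:schauder}
 [\nabla v]_{C^{0,\gamma}(B(z,t))}\le Ct^{-\gamma}\sup_{B(z,2t)}|\nabla v|.
\end{equation}
Third, the Dirichlet problem has at most one solution in $W^{1,q}_0(\Omega)$ for any $q>1$, by duality with \cite[Theorem 8.34]{GT}. The difference $v=u_{\kappa'}-u_\kappa$ solves $-\nabla\cdot(\kappa'\nabla v)=\nabla\cdot((\kappa'-\kappa)\nabla u_\kappa)$, and therefore
\begin{equation}\label{eqn:stab}
 \|u_{\kappa'}-u_\kappa\|_{H^1(\Omega)}\le C\|(\kappa'-\kappa)I\|_{L^2(\Omega)}.
\end{equation}
If $\kappa'-\kappa$ has compact support in $\Omega\setminus\Lambda$, then for $x\in\Omega\setminus\Lambda$ outside this support,
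\begin{equation}\label{eqn:rep}
 u_{\kappa'}(x)-u_\kappa(x)=-\int_\Omega(\kappa'-\kappa)(y)\,\nabla u_\kappa(y)\cdot\nabla_yG_{\kappa'}(y,x)\dd y.
\end{equation}
We also need the leading term of the kernel in \eqref{eqn:rep}, uniformly in the coefficient.

\begin{lemma}\label{lem:blow}
Let $\Omega_0\subset\Omega$ be compact. Then $|x-y|^{d-1}|\nabla_yG_\kappa(y,x)-\kappa(x)^{-1}\nabla\Phi(y-x)|\to0$ as $|x-y|\to0$, uniformly in $x\in\Omega_0$ and $\kappa\in\K$.
\end{lemma}
\begin{proof}
Take any sequences $\kappa_k\in\K$, $x_k\in\Omega_0$ and $t_k\to0$, and set $V_k(\xi)=t_k^{d-1}\nabla_yG_{\kappa_k}(x_k+t_k\xi,x_k)$. By \eqref{eqn:green}, $|V_k(\xi)|\le C|\xi|^{1-d}$. By \eqref{eqn:schauder}, a subsequence converges locally uniformly in $\mathbb{R}^d\setminus\{0\}$, and hence in $L^1_{\rm loc}(\mathbb{R}^d)$, to a gradient field $V$. We may assume that $\kappa_k(x_k)\to\kappa_0$. Then $-\kappa_0\nabla\cdot V=\delta_0$. So $V-\kappa_0^{-1}\nabla\Phi$ is the gradient of an entire harmonic function. It tends to zero at infinity and therefore vanishes. Uniform convergence on $|\xi|=1$ gives the assertion.
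\end{proof}

The next lemma is a dyadic form of Wolff's inequality, cf.\ \cite{HW,COV}. We include its short proof for $p\ge2$.

\begin{lemma}\label{lem:wolff}
Let $a_R\ge0$, $R\in\mathcal{D}$, be nonzero for finitely many $R$, and suppose that $\sum_{R'\subset R}a_{R'}|R'|\le Aa_R|R|$ whenever $a_R>0$. Put $f=\sum_Ra_R1_R$ and $f_*=\sup_Ra_R1_R$. Then
\[
 \|f_*\|_{L^p}^p\le\sum_Ra_R^p|R|\le\|f\|_{L^p}^p\le(p^2A)^p\|f_*\|_{L^p}^p .
\]
\end{lemma}
\begin{proof}
Only the last inequality needs proof. Let $f_R=\sum_{R'\supset R}a_{R'}$. Telescoping along a chain of cubes gives $f^p\le p\sum_{R'}a_{R'}f_{R'}^{p-1}1_{R'}$ and $f_{R'}^{p-1}\le(p-1)\sum_{R\supset R'}a_Rf_R^{p-2}$. Hence
\[
 \int f^p\le p^2\sum_Ra_Rf_R^{p-2}\sum_{R'\subset R}a_{R'}|R'|\le p^2A\sum_Ra_R^2f_R^{p-2}|R|\le p^2A\int f_*f^{p-1},
\]
and H\"older's inequality finishes the proof.
\end{proof}

Let $\varphi\ge0$ be nondecreasing with $\varphi(2t)\le2\varphi(t)$. The subcubes $R'\subset R$ of any fixed side satisfy $\sum\mu(3R')\le3^d\mu(3R)$. So Lemma \ref{lem:wolff} applies, with $A=2\cdot3^d$, to $a_R=\varphi(\ell_R)^m\theta_R$ restricted to any finite range of side lengths. For $x\in\Omega$ we have $I(x)\le C\sum_{R\ni x}\theta_R$, and $D(x)\le2\sqrt d\,\ell_R$ for each nonzero term of this sum. By monotone convergence,
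\begin{equation}\label{eqn:pot}
 \|\varphi(D)^mI\|_{L^p(\Omega)}^p\le C\Big\|\sum_R\varphi(\ell_R)^m\theta_R1_R\Big\|_{L^p(\mathbb{R}^d)}^p\le C\sum_R\big(\varphi(\ell_R)^m\theta_R\big)^p|R|.
\end{equation}

\subsection{A splitting in closed form}

For $m=2$, consider the singular part
\begin{equation}\label{eqn:S}
 S_\kappa=\kappa^{-1/2}U,\qquad U=\Phi*(\kappa^{-1/2}\mu).
\end{equation}
For a point source this replaces the factor $\kappa(x)^{-1}$ of \cite{HJZ} by $(\kappa(x)\kappa(x_0))^{-1/2}$. The formula is classical. It comes from the Liouville transformation (see, e.g., \cite{SU}) and is the leading term of Hadamard's parametrix. It is admissible with $N=0$ and $E=\Lambda\cup\{x\}$. The next result shows that it works on the whole range \eqref{eqn:finite}.

\begin{proposition}\label{prop:closed}
Let $m=2$, $\mu\in W^{-3,p}(\mathbb{R}^d)$ and $\kappa\in\K$. Then $F=-U\Delta\sqrt\kappa$ belongs to $(H^1(\Omega))'$, and $v=u_\kappa-S_\kappa$ is the $H^1(\Omega)$ solution of $-\nabla\cdot(\kappa\nabla v)=F$ in $\Omega$, $v=-S_\kappa$ on $\partial\Omega$.
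\end{proposition}
\begin{proof}
We have $U\in W^{1,q}(\Omega)$ for all $q<d/(d-1)$, and $\sqrt\kappa\in W^{2,r}(\Omega)$ with $r>d/2$. Thus $S_\kappa\in W^{1,q}(\Omega)$ for some $q>1$, and $\kappa\nabla S_\kappa=\sqrt\kappa\,\nabla U-U\nabla\sqrt\kappa$. Approximating $\sqrt\kappa$ by smooth functions in the last expression gives $-\nabla\cdot(\kappa\nabla S_\kappa)=\mu+U\Delta\sqrt\kappa$. Also, $S_\kappa$ is of class $H^1$ near $\partial\Omega$. By uniqueness in $W_0^{1,q}(\Omega)$, it remains to show that $F\in(H^1(\Omega))'$.

For $d=2$ we have $U\in L^p(\Omega)$, so $F\in L^2(\Omega)$. Let $d\ge3$, and let $B\supset\overline\Omega$ be a ball. Each $\phi\in H^1(\Omega)$ extends boundedly to $H_0^1(B)$, and then $|\phi(y)|\le C\int_B|x-y|^{1-d}|\nabla\phi(x)|\dd x$. So it suffices to show that $P(x)=\int_\Omega|x-y|^{1-d}|F(y)|\dd y$ belongs to $L^2(B)$. Choose $q\in(d/2,r)$ and set $H=(M(1_\Omega|\Delta\sqrt\kappa|^q))^{1/q}\in L^r$. The conjugate exponent satisfies $q'<d/(d-2)$. By Minkowski's inequality, the $L^{q'}$ mean of $U$ over $B(x,\ell)$ is at most $C\int(\ell+|x-y|)^{2-d}\dd\mu(y)$. Apply H\"older's inequality on the balls $B(x,\ell)$, and sum over dyadic $\ell\le2\operatorname{diam}B$. This gives
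\[
 P(x)\le CH(x)\sum_\ell\ell\int(\ell+|x-y|)^{2-d}\dd\mu(y)\le CH(x)\Big(1+\sum_{R\ni x}\ell_R^2\theta_R\Big).
\]
The last factor is in $L^p(B)$ by \eqref{eqn:pot} and \eqref{eqn:finite}. Hence $P\in L^2(B)$.
\end{proof}

For $\kappa\in C^2(\overline\Omega)$, the Ritz problem for the remainder is thus well posed for point sources if $d\le5$, and for line segments if $d\le6$. We show next that no admissible splitting goes further.

\section{Construction of Hard Coefficients}\label{sec:lower}

We hide random bumps in $\kappa$ and flip them one at a time. This device goes back to Bakhvalov (see \cite{Novak}) and Assouad \cite{Assouad}. Two difficulties are specific to the present problem. A bump has an effect only where $\nabla u_\kappa$ is large, and the fields of different parts of $\mu$ may cancel, as they do inside a charged sphere. Moreover, no bump is hidden from the method at all points $x$, since the set $E$ moves with $x$. We treat these two issues in turn.

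\subsection{Cubes with a large gradient}

Fix a power of two $h_0\le1/4$ such that $\Omega_0=\{D\le20\sqrt d\,h_0\}\subset\Omega$. For dyadic $\tau\le h\le h_0$, define
\[
 \F=\{R:\ \ell_R=h,\ \dist(R,\Lambda)\le5\sqrt d\,h_0\}\cup\{R:\ \ell_R<h,\ \theta_R>0\},\qquad
 \F_\tau=\{R\in\F:\ \ell_R\ge\tau\}.
\]
Then $7R\subset\Omega_0$ for $R\in\F$. For $R\in\F$ and $\G\subset\F$ put
\[
 J_R=\sum_{R'\in\mathcal{D},\,R'\supset R}\theta_{R'},\qquad w_R=(\ell_R^mJ_R)^p|R|,\qquad w(\G)=\sum_{R\in\G}w_R .
\]
The number $J_R$ is the size of the field near $R$ in the absence of cancellation. Indeed, let $R^{(j)}$ be the $j$th dyadic ancestor of $R$. If $x\in7R$ and $y\in3R^{(j)}\setminus3R^{(j-1)}$ with $j\ge3$, then $|x-y|\ge2^{j-3}\ell_R$. So $I(x)\le CJ_R+\int_{3R^{(2)}}|x-y|^{1-d}\dd\mu(y)$ on $7R$. We also have $\mu(3R^{(2)})\le C\ell_R^{d-1}J_R$ and $\int_A|x-y|^{1-d}\dd x\le C|A|^{1/d}$. Hence, for measurable $A\subset7R$ and $0<\eta\le1$,
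\begin{equation}\label{eqn:J}
 \frac1{|R|}\int_A|\nabla u_\kappa|\le CJ_R\Big(\frac{|A|}{|R|}\Big)^{1/d},\qquad
 |\nabla u_\kappa|\le C\eta^{1-d}J_R\quad\mbox{on }7R\cap\{D>\eta\ell_R/2\}.
\end{equation}
Call $R\in\F$ \emph{good for $\kappa$} if there is a point $z\in5R$ with
\begin{equation}\label{eqn:good}
 D(z)\ge\eta\ell_R\quad\mbox{and}\quad|\nabla u_\kappa(z)|\ge\eta J_R .
\end{equation}
The next lemma shows that cancellation cannot occur on nearly all cubes at once.

\begin{lemma}\label{lem:good}
There is $\eta_0\in(0,1]$ such that, for all $\eta\le\eta_0$, $\kappa\in\K$ and dyadic $\tau\le h\le h_0$,
\[
 c\,\E_\tau(h)^p\le w(\{R\in\F_\tau:\ R\mbox{ is good for }\kappa\})\le w(\F_\tau)\le C\,\E_\tau(h)^p .
\]
\end{lemma}
\begin{proof}
Exchanging the order of summation gives
\[
 \sum_{R\in\F_\tau}\ell_R^mJ_R1_R\le2\sum_{\ell_{R'}\ge\tau}\min(\ell_{R'},h)^m\theta_{R'}1_{R'}.
\]
Taking $L^p$ norms and using Lemma \ref{lem:wolff} proves the last inequality.

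Next put $g_R=|R|^{-1}\int_{5R}|\nabla u_\kappa|$. We claim that
\begin{equation}\label{eqn:flux}
 \E_\tau(h)^p\le C\sum_{R\in\F_\tau}(\ell_R^mg_R)^p|R|.
\end{equation}
Let $\ell_R\le h_0$ and $\theta_R>0$. Test \eqref{problem} with a nonnegative cutoff that equals one on $3R$ and is supported in $5R$. Since $\mu\ge0$, this gives $\theta_R\le Cg_R$, which bounds the terms of $\E_\tau(h)^p$ with $\ell_R<h$. If $h\le\ell_R\le h_0$, then $5R$ is a union of cubes of $\F_h$. So $\theta_R\le CMg$ on $R$, where $g=\sum_{R'\in\F_h}g_{R'}1_{R'}$. Lemma \ref{lem:wolff} and the maximal theorem give
\[
 \sum_{h\le\ell_R\le h_0}\theta_R^p|R|\le C\|Mg\|_{L^p}^p\le C\sum_{R\in\F_h}g_R^p|R|.
\]
Finally, the terms of $\E_\tau(h)^p$ with $\ell_R>h_0$ add up to at most $Ch^{mp}$, and those with $\ell_R=h_0$ to at least $ch^{mp}$. This proves \eqref{eqn:flux}.

Since $\Lambda$ is porous, there is an integer $n$ with the following property. If a cube of side at most one is cut into $n^d$ equal subcubes, then one of them is at least its own side length away from $\Lambda$. After $k$ iterations, we see that $\{D<n^{-k}\ell\}$ fills at most the fraction $(1-n^{-d})^k$ of any cube of side $\ell\le1$. Thus $|5R\cap\{D<\eta\ell_R\}|/|R|\to0$ as $\eta\to0$, uniformly in $R$. If $R$ is not good, then $|\nabla u_\kappa|<\eta J_R$ on the rest of $5R$. By \eqref{eqn:J}, such a cube satisfies $g_R\le\epsilon(\eta)J_R$, where $\epsilon(\eta)\to0$ as $\eta\to0$. Every cube satisfies $g_R\le CJ_R$. Hence \eqref{eqn:flux} yields
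\[
 \E_\tau(h)^p\le Cw(\{R\in\F_\tau\mbox{ good}\})+C\epsilon(\eta)^pw(\F_\tau),
\]
with $C$ independent of $\eta$. For small $\eta$, the last term is at most $\frac12\E_\tau(h)^p$.
\end{proof}

For freely chosen nodes we also need many good cubes far from the source. Let $\F^{\rm far}$ consist of the cubes $R\in\F_h$ with $h_0/2\le\dist(R,\Lambda)\le3h_0$. These cubes have $J_R\asymp1$.

\begin{lemma}\label{lem:far}
If $\eta$ and $h$ are small enough, then for each $\kappa\in\K$ at least $ch^{-d}$ cubes of $\F^{\rm far}$ are good.
\end{lemma}
\begin{proof}
Test \eqref{problem} with a fixed cutoff that equals one on $\{D\le h_0\}$ and is supported in $\{D\le2h_0\}$. Since $\mu\ne0$, there is a point $z$ with $h_0\le D(z)\le2h_0$ and $|\nabla u_\kappa(z)|\ge c$. By \eqref{eqn:green} and \eqref{eqn:schauder}, $|\nabla u_\kappa|\ge c/2$ on a ball about $z$ of fixed radius at most $h_0/2$. For small $\eta$, every dyadic cube of side $h$ inside this ball is good.
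\end{proof}

From now on $\eta$ is fixed so that both lemmas apply.

\subsection{Perturbations that a method cannot follow}

For $R\in\F$ let $A_R=\operatorname{int}(7R)\cap\{D>\eta\ell_R/2\}$. If $\ell_R<h$, then $D\asymp\ell_R$ on $A_R$. Hence the sets $A_R$, $R\in\F$, have bounded overlap. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi\not\equiv0$. Given $\nu\in(0,1)$, let $\psi_{R,j}$ be the rescaled copies of $\psi$ on those closed cubes of the grid $\nu\ell_R\mathbb{Z}^d$ that lie in $A_R$. For each $R$ there are at most $n_*=(7/\nu)^d$ of them.

Fix an admissible method. Let $Y_R(\kappa)=\int_{A_R}|\nabla e_\kappa|^2$, with $Y_R(\kappa)=\infty$ if $e_\kappa\notin H^1(A_R)$. Call $R$ \emph{active} for $(\kappa,\omega)$ if it is good for $\kappa$ and $7R$ contains no node $X_i(\kappa,\omega)$. The following lemma is the main step.

\begin{lemma}\label{lem:local}
There are constants $\nu,c>0$ with the following property. Let $R$ be active for $(\kappa,\omega)$, let $a\ge0$, and suppose that $\kappa_j=\kappa\pm a\psi_{R,j}\in\K$ for all $j$, for some choice of signs. Then, for this $\omega$,
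\[
 Y_R(\kappa)+\sum_jY_R(\kappa_j)\ge c\,a^2J_R^2|R|.
\]
\end{lemma}
\begin{proof}
Write $\ell=\ell_R$, take $z$ as in \eqref{eqn:good}, and let $\xi=\nabla u_\kappa(z)/|\nabla u_\kappa(z)|$. The ball $B(z,\eta\ell/2)$ lies in $A_R$. By \eqref{eqn:schauder}, \eqref{eqn:J} and \eqref{eqn:good},
\begin{equation}\label{eqn:flat}
 |\nabla u_\kappa(y)-\nabla u_\kappa(z)|\le C(|y-z|/\ell)^\gamma|\nabla u_\kappa(z)|,\qquad|y-z|<\eta\ell/4 .
\end{equation}
Let $t=\zeta\ell$, with $\zeta\le\eta/22$ to be fixed, and consider the balls
\[
 B_0=B(z,t),\qquad B_\pm=B(z\pm10t\xi,t),\qquad B=B(z,11t)\subset A_R .
\]
For $y\in B_0$ and $x\in B_\pm$ we have $\pm\xi\cdot(x-y)\ge8t$ and $|x-y|\le12t$. Recall that $\nabla\Phi(y-x)$ is a fixed positive multiple of $(x-y)/|x-y|^d$. So the cosine of its angle with $\pm\xi$ is at least $2/3$. Fix $\zeta$ so small that, for these $x$ and $y$, the relative errors in \eqref{eqn:flat} and in Lemma \ref{lem:blow} are at most $1/10$. Then, for every $\kappa'\in\K$,
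\begin{equation}\label{eqn:sign}
 \pm\nabla u_\kappa(y)\cdot\nabla_yG_{\kappa'}(y,x)\ge cJ_R\ell^{1-d},\qquad y\in B_0,\ x\in B_\pm .
\end{equation}

Set $\nu=\lambda^2\zeta/(2\sqrt d)$, and take any pair $(x_+,x_-)\in B_+\times B_-$. The set $E(x_+,\kappa,\omega)\cup E(x_-,\kappa,\omega)$ is $\lambda^2$-porous, so it misses a ball of radius $\lambda^2t$ in $B_0$. This ball contains the support of some $\psi_{R,j}$, and it contains no node. For this $j$, admissibility gives $\widehat u_{\kappa_j}(x_\pm)=\widehat u_\kappa(x_\pm)$. Therefore $e_{\kappa_j}-e_\kappa=u_{\kappa_j}-u_\kappa$ at $x_+$ and at $x_-$. By \eqref{eqn:rep} and \eqref{eqn:sign}, these two values have opposite signs, and each has modulus at least $caJ_R\ell^{1-d}\int\psi_{R,j}\ge caJ_R\ell$.

The index $j$ depends on the pair. Summing over all indices, we obtain for every pair
\[
 c\,a^2J_R^2\ell^2\le|e_\kappa(x_+)-e_\kappa(x_-)|^2+\sum_j|e_{\kappa_j}(x_+)-e_{\kappa_j}(x_-)|^2 .
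\]
Integrate this over $B_+\times B_-$. The Poincar\'e inequality $\int_B\int_B|e(x)-e(x')|^2\dd x\dd x'\le Ct^{d+2}\int_B|\nabla e|^2$ then gives the assertion.
\end{proof}

Now we randomize. Let $t_R\ge0$, $R\in\F$, satisfy
\begin{equation}\label{eqn:t}
 \sum_Rt_R^rw_R\le1\quad\mbox{if }r<\infty;\qquad t_R\le1\mbox{ and }t_R\to0\mbox{ as }\ell_R\to0\quad\mbox{if }r=\infty .
\end{equation}
Let $\varepsilon_{R,j}\in\{0,1\}$ be independent fair bits, independent of $\omega$, and define
\begin{equation}\label{eqn:kappa}
 \kappa_\varepsilon=1+\sum_{R\in\F}a_R\sum_j\varepsilon_{R,j}\psi_{R,j},\qquad a_R=c_0t_R\ell_R^m(\ell_R^mJ_R)^{p/r}.
\end{equation}
The term belonging to $R$ is supported in $A_R$, and its derivatives up to order $m$ are bounded by $Cc_0t_R(\ell_R^mJ_R)^{p/r}$. By bounded overlap and \eqref{eqn:t}, the series converges in $W^{m,r}(\Omega)$, and in $C^m(\overline\Omega)$ if $r=\infty$, uniformly in $\varepsilon$. Its norm is at most $Cc_0$. We fix $c_0$ so that $\kappa_\varepsilon\in\K$ for all $\varepsilon$. Since $2+2p/r=p$,
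\begin{equation}\label{eqn:gain}
 a_R^2J_R^2|R|=c_0^2t_R^2w_R .
\end{equation}

\begin{proposition}\label{prop:avg}
Let $\G\subset\F$ be finite and nonempty, and let $c_1>0$. Suppose that for every $\kappa\in\K$ we have $\mathbb{E}\,w(\{R\in\G:\ R\mbox{ is active}\})\ge c_1w(\G)$. Then there is a smooth $\kappa\in\K$, equal to one near $\Lambda\cup\partial\Omega$, with $\mathbb{E}\|e_\kappa\|_{H^1(\Omega)}^2\ge cc_1w(\G)^{2/p}$.
\end{proposition}
\begin{proof}
Take $t_R=w(\G)^{-1/r}$ on $\G$ and $t_R=0$ otherwise. Flipping one bit preserves the law of $\varepsilon$. So Lemma \ref{lem:local} and \eqref{eqn:gain} give
\[
 (n_*+1)\,\mathbb{E}_{\varepsilon,\omega}Y_R(\kappa_\varepsilon)\ge c\,t_R^2w_R\,\mathbb{P}_{\varepsilon,\omega}(R\mbox{ is active}).
\]
Summing over $\G$ and using bounded overlap, we get $\mathbb{E}_{\varepsilon,\omega}\|e_{\kappa_\varepsilon}\|_{H^1(\Omega)}^2\ge cc_1w(\G)^{1-2/r}$. Here $1-2/r=2/p$, and one of the finitely many coefficients $\kappa_\varepsilon$ attains at least the average.
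\end{proof}

\subsection{Nonexistence of an admissible splitting}

When $\E$ is infinite, we use all scales at once to obtain a single bad coefficient.

\begin{theorem}\label{thm:none}
Suppose that $\mu\notin W^{-1-m,p}(\mathbb{R}^d)$. Then for every admissible method, with any number of nodes and any porosity, there is $\kappa\in\K$ such that $u_\kappa-\widehat u_\kappa\notin H^1(\Omega)$ almost surely.
\end{theorem}
\begin{proof}
A set of $N$ points is porous with a constant depending only on $N$ and $d$. We may therefore add the nodes to $E$ and assume $N=0$, so that all good cubes are active. Take $h=h_0$. Let $\sigma_k$ be the total weight of generation $k$, i.e., of the cubes of $\F$ with side $2^{-k}h_0$. Put $\Sigma_k=\sigma_0+\dots+\sigma_k$. By \eqref{eqn:finite} and Lemma \ref{lem:good}, $\Sigma_k\to\infty$. By the Abel--Dini theorem, $\sum_k\sigma_k\Sigma_k^{-b}$ converges for $b>1$ and diverges for $b=1$. Set $t_R=t_k=c_2\Sigma_k^{-1/2}$ on generation $k$. Since $r>2$, condition \eqref{eqn:t} holds for small $c_2$, whereas
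\[
 T_k:=\sum_{i\le k}t_i^2\sigma_i\to\infty .
\]
The sequence $t_k$ is nonincreasing. Thus Lemma \ref{lem:good} and summation by parts show that, for every $\varepsilon$, the sum of $t_R^2w_R$ over the good cubes of generations $0,\dots,k$ is at least $cT_k$.

Fix $\omega$. Suppose that for some $\Gamma<\infty$ the event $\mathcal{A}=\{\varepsilon:\ \|e_{\kappa_\varepsilon}\|_{H^1(\Omega)}^2\le\Gamma\}$ has positive probability. Let $\mathcal{A}_R$ be the set of $\varepsilon\in\mathcal{A}$ that remain in $\mathcal{A}$ after a flip of any single bit belonging to $R$. If an event $\mathcal{A}'$ does not depend on these bits, then $\mathbb{P}(\mathcal{A}\setminus\mathcal{A}_R)\le2n_*\mathbb{P}(\mathcal{A}\triangle\mathcal{A}')$. Every event can be approximated by events that depend on finitely many bits. Hence $\mathbb{P}(\mathcal{A}\setminus\mathcal{A}_R)\to0$ as $\ell_R\to0$. Applying Lemma \ref{lem:local} on $\mathcal{A}_R\cap\{R\mbox{ good}\}$ gives
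\[
 (n_*+1)\,\mathbb{E}_\varepsilon[1_{\mathcal{A}}Y_R(\kappa_\varepsilon)]\ge c\,t_R^2w_R\big(\mathbb{P}(\mathcal{A}\cap\{R\mbox{ good}\})-\mathbb{P}(\mathcal{A}\setminus\mathcal{A}_R)\big).
\]
Summing over generations $0,\dots,k$, we find $C\Gamma\ge(c\,\mathbb{P}(\mathcal{A})-o(1))T_k$ as $k\to\infty$. This is impossible. So for each $\omega$, almost every $\varepsilon$ satisfies $e_{\kappa_\varepsilon}\notin H^1(\Omega)$. By Fubini's theorem, some $\varepsilon$ does so for almost every $\omega$.
\end{proof}

In particular, take a point source with $d\ge6$, or a line segment with $d\ge7$. No measurable formula that reads $\kappa$ and its derivatives on the source, on the boundary, and on boundedly many points and segments per evaluation leaves an $H^1$ remainder for all $C^2$ coefficients. This also rules out a parametrix defined by volume integrals, once these are replaced by quadrature rules of bounded size.

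\section{Error Analysis}\label{sec:error}

\subsection{Recovery of the coefficient}

The upper bounds rest on a standard estimate for functions with many zeros, used here as in \cite{KNS}. Let $n_0=n_0(m,d)$ be a large integer. A set \emph{fills} a cube $Q$ if it meets each of the $n_0^d$ equal closed subcubes of $Q$.

\begin{lemma}\label{lem:rec}
There are $\lambda_0>0$ and a countable $\lambda_0$-porous set $Z\subset\Omega$ with the following property. Let $f=\kappa-\tilde\kappa$, with $\kappa,\tilde\kappa\in\overline\K$, vanish on $Z$. Then there is a function $H\ge1$ with $\|H\|_{L^r(\Omega)}\le C$ such that, for $x\in\Omega\setminus\Lambda$,
\begin{itemize}
\item[{\rm(a)}] $|f(x)|\le C_A\ell^mH(x)$ whenever the zeros of $f$ fill a cube $Q\subset\Omega$ of side $\ell$ with $\dist(x,Q)\le A\ell$;
\item[{\rm(b)}] $|f(x)|\le CD(x)^mH(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Extend $f$ boundedly to $W^{m,r}(\mathbb{R}^d)$. Choose $\max(1,d/m)<q<r$, and set $H=1+(M|\nabla^mf|^q)^{1/q}$. The maximal theorem bounds $\|H\|_{L^r(\Omega)}$. For (a), let $B=B(x,(A+2\sqrt d)\ell)\supset Q$. By the Bramble--Hilbert lemma, a polynomial $P$ of degree less than $m$ satisfies $|f-P|\le C_A\ell^mH(x)$ on $B$. The same bound then holds for $|P|$ at the zeros of $f$ in $Q$. If $n_0$ is large, Markov's inequality extends it to $Q$ at the cost of a factor two. Equivalence of norms on polynomials extends it to $B$. This proves (a).

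Let $n_1=n_0\lceil\sqrt d\,\rceil$. Define $Z$ as the union, over dyadic $\ell\le h_0$, of the sets $(\ell/n_1)\mathbb{Z}^d\cap\{\ell/2\le D\le4\ell\}$. If $\ell\le D(x)<2\ell$ for such an $\ell$, then $Z$ fills the cube of side $\ell/\sqrt d$ centered at $x$, and (b) follows from (a). For $D(x)\ge2h_0$, (b) is trivial.

Finally, a ball of radius $t\le1$ contains a ball of radius $2ct$ that misses $\Lambda$. On the concentric ball $B'$ of radius $ct$, we have $D\ge ct$, and $D$ varies by a factor of at most three. So $B'$ contains boundedly many points of $Z$, and hence a ball of comparable radius that misses $Z$.
\end{proof}

Given nodes that do not depend on $\kappa$, we use the following method. Among the elements of the compact convex set $\overline\K$ that agree with $\kappa$ on $Z$ and at the nodes, let $\tilde\kappa$ be the one with least $L^2(\Omega)$ norm. It is unique, and it depends measurably on the data by the measurable maximum theorem. Put $\widehat u_\kappa=u_{\tilde\kappa}$. This method is admissible with $E=Z$. If $|\kappa-\tilde\kappa|\le C\rho^mH$ almost everywhere for some function $\rho$, then \eqref{eqn:stab} and H\"older's inequality give
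\begin{equation}\label{eqn:upper}
 \|e_\kappa\|_{H^1(\Omega)}\le C\|\rho^mI\|_{L^p(\Omega)} .
\end{equation}
Since $\Omega$ is smooth, there are $\ell_0\in(0,1]$ and $A$ such that, for all $x\in\Omega$ and $\ell\le\ell_0$, some cube $Q(x,\ell)\subset\Omega$ of side $\ell$ lies within distance $A\ell$ of $x$. We choose it piecewise constant in $x$.

\subsection{Optimal error for uniform sampling}

We can now prove the main result.

\begin{theorem}\label{thm:unif}
Under the assumptions of Section \ref{sec:form}, and for $0<\lambda\le\lambda_0$, we have for all $N\ge1$
\[
 c\,\E(N^{-1/d})\le\Ru\le C\,\E(N^{-1/d}).
\]
The lower bound holds for every $\lambda>0$. It remains valid if the nodes are uniformly distributed but dependent, and if $\K$ is replaced by its smooth elements that equal one in some neighborhood of $\Lambda\cup\partial\Omega$.
\end{theorem}
\begin{proof}
Let $h\le h_0$ be the largest dyadic number with $N(7h)^d\le|\Omega|/2$, so that $h\asymp N^{-1/d}$. By the union bound, for each $R\in\F$ the cube $7R$ contains no node with probability at least $1/2$. By Lemma \ref{lem:good}, Proposition \ref{prop:avg} applies to $\G=\F_\tau$, with $c_1$ independent of $\tau$ and $h$. The worst-case error is thus at least $cw(\F_\tau)^{1/p}\ge c\,\E_\tau(h)$. Letting $\tau\to0$ proves the lower bound.

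For the upper bound, put $h=N^{-1/d}$. Let $\rho_0(x)$ be the least number $\ell=2^kh\le\ell_0$, $k\ge0$, for which the nodes fill $Q(x,\ell)$. Set $\rho_0(x)=1$ if there is none. The nodes fail to fill $Q(x,2^kh)$ with probability at most $n_0^d\exp(-c2^{kd})$. Hence $\mathbb{E}\rho_0(x)^{mp}\le Ch^{mp}$. By Lemma \ref{lem:rec}, the estimate \eqref{eqn:upper} holds with $\rho=\min(D,\rho_0)$. Fubini's theorem and \eqref{eqn:pot} with $\varphi(t)=\min(t,h)$ give
\[
 \mathbb{E}\|e_\kappa\|_{H^1(\Omega)}^p\le C\int_\Omega\min(D,h)^{mp}I^p\dd x\le C\,\E(h)^p .
\]
Since $p\ge2$, this completes the proof.
\end{proof}

\begin{remark}
The hard coefficients in Theorem \ref{thm:unif} are constant near the source, as in the setting of {\rm\cite[Theorem 5.2]{HJZ}}. There is no conflict with that result, since its constant depends on the modified source term. Theorem \ref{thm:unif} shows that this dependence is essential. An estimate that is uniform over $\K$, even when restricted to such coefficients, cannot be better than $\E(N^{-1/d})$. For a point source, $C^2$ coefficients and $d\ge6$, no finite estimate of this kind exists.
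\end{remark}

\subsection{Regular sources and graded sampling}

The measure $\mu$ is (Ahlfors) \emph{$\alpha$-regular} if $\mu(B(y,t))\asymp t^\alpha$ for all $y\in\Lambda$ and $t\le1$. Point sources have $\alpha=0$, and segments with positive continuous density have $\alpha=1$.

\begin{theorem}\label{thm:reg}
In the setting of Theorem \ref{thm:unif}, let $\mu$ be $\alpha$-regular with $0\le\alpha<d$, and put
\[
 s=m+1-(d-\alpha)\big(\tfrac12+\tfrac1r\big).
\]
If $s\le0$, then Theorem \ref{thm:none} applies. If $s>0$, then for $N\ge2$,
\[
 \Ru\asymp\begin{cases}N^{-s/d},&s<m,\\ N^{-m/d}(\ln N)^{1/p},&s=m,\\ N^{-m/d},&s>m,\end{cases}
 \qquad\quad
 \Rf\asymp\begin{cases}N^{-s/\alpha},&sd<m\alpha,\\ N^{-m/d},&sd>m\alpha.\end{cases}
\]
\end{theorem}
\begin{proof}
At most $C\ell^{-\alpha}$ cubes of side $\ell$ have $\theta_R>0$, and each has $\theta_R\le C\ell^{1-d+\alpha}$. At least $c\ell^{-\alpha}$ of them meet $\Lambda$, and these have $\theta_R\ge c\ell^{1-d+\alpha}$. Hence
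\begin{equation}\label{eqn:scale}
 \sum_{\ell_R=\ell}\theta_R^p|R|\asymp\ell^{(s-m)p}.
\end{equation}
Summing over dyadic $\ell$ in \eqref{eqn:E} shows that $\E(h)=\infty$ for $s\le0$. For $s>0$ it gives the three orders of $\Ru$, by Theorem \ref{thm:unif}.

Next we bound $\Rf$ from below. Wherever the nodes are placed, at most $7^dN$ cubes $R$ of side $h$ have a node in $7R$. Choose a dyadic $h\asymp N^{-1/d}$ with $Nh^d$ small. By Lemma \ref{lem:far}, Proposition \ref{prop:avg} applies to $\G=\F^{\rm far}$, whose weight is of order $h^{mp}$. Thus $\Rf\ge cN^{-m/d}$.

Now let $sd<m\alpha$. Then $\alpha>0$ and $s<m$, which forces $d-\alpha>1$. Consequently $J_R\le Ch^{1-d+\alpha}$ and $w_R\le Ch^{sp+\alpha}$ for $R\in\F_h$. By Lemma \ref{lem:good} and \eqref{eqn:scale}, the good cubes of $\F_h$ have total weight at least $cw(\F_h)\ge ch^{sp}$. The nodes remove a weight of at most $CNh^{sp+\alpha}$. Choose $h\asymp N^{-1/\alpha}$ with $Nh^\alpha$ small. Proposition \ref{prop:avg} with $\G=\F_h$ then gives $\Rf\ge ch^s\ge cN^{-s/\alpha}$.

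For the upper bound, fix $\beta\in(0,1)$ strictly between $\alpha/d$ and $s/m$. For dyadic $\tau\le h_0$, let $\varphi(t)=\min(t,\tau^\beta t^{1-\beta})$. For each dyadic $\ell\in[\tau,L]$, take as nodes the points of the grid $c_3\varphi(\ell)\mathbb{Z}^d$ in $\Omega\cap\{D\le4\ell\}$, where $c_3$ is a small constant. The number of nodes is at most
\[
 C\sum_{\tau\le\ell\le L}\ell^{-\alpha}(\ell/\tau)^{\beta d}\le C\tau^{-\max(\alpha,\beta d)}.
\]
If $\tau\le\ell\le D(x)<2\ell$, the nodes fill $Q(x,n_0c_3\varphi(\ell))$. If $D(x)<\tau$, then $\varphi(D(x))=D(x)$. So by Lemma \ref{lem:rec}, the estimate \eqref{eqn:upper} holds with $\rho=\varphi(D)$. By \eqref{eqn:pot} and \eqref{eqn:scale},
\[
 \|e_\kappa\|_{H^1(\Omega)}^p\le C\sum_{\ell\le\tau}\ell^{sp}+C\tau^{\beta mp}\sum_{\tau<\ell\le L}\ell^{(s-\beta m)p}\le C\tau^{p\min(s,\beta m)}.
\]
If $sd>m\alpha$, this is an error of $C\tau^{\beta m}$ with $C\tau^{-\beta d}$ nodes. If $sd<m\alpha$, it is an error of $C\tau^s$ with $C\tau^{-\alpha}$ nodes. This proves the upper bounds for large $N$. For bounded $N$ they follow from $\Rf\le\Ru<\infty$.
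\end{proof}

\begin{table}[ht]
\centering
\caption{Exact orders of the optimal $H^1(\Omega)$ error for $C^2$ coefficients, from Theorem \ref{thm:reg}.}\label{tab}
\medskip
\begin{tabular}{llcccccc}
\toprule
source & nodes & $d=2$ & $d=3$ & $d=4$ & $d=5$ & $d=6$ & $d\ge7$\\
\midrule
point & uniform & $N^{-1}\sqrt{\ln N}$ & $N^{-1/2}$ & $N^{-1/4}$ & $N^{-1/10}$ & $\infty$ & $\infty$\\
point & free & $N^{-1}$ & $N^{-2/3}$ & $N^{-1/2}$ & $N^{-2/5}$ & $\infty$ & $\infty$\\
segment & uniform & $N^{-1}$ & $N^{-2/3}\sqrt{\ln N}$ & $N^{-3/8}$ & $N^{-1/5}$ & $N^{-1/12}$ & $\infty$\\
segment & free & $N^{-1}$ & $N^{-2/3}$ & $N^{-1/2}$ & $N^{-2/5}$ & $N^{-1/3}$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} lists the case $m=2$, $r=\infty$. For a finite sum of nonnegative sources, $\E$ is comparable to the sum of the individual values, so the worst component determines $\Ru$. The loss from uniform sampling is larger for finite $r$. Consider a point source with $d=3$ and $\kappa\in W^{2,3}(\Omega)$, a case in which the splitting of \cite{HJZ} is well posed. Then $s=1/2$. To guarantee an error $\epsilon$ over $\K$, any uniform admissible method needs at least $c\epsilon^{-6}$ nodes, whereas $C\epsilon^{-3/2}$ graded nodes suffice.

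\section{Conclusions}

We have found the optimal worst-case $H^1$ error of admissible splitting methods with uniform sampling, for every nonnegative source with compact porous support and for $W^{m,r}$ coefficients with $r>2$ and $mr>d$. For point sources and $C^2$ coefficients, the restriction $d\le3$ in the theory of SSDRM can be relaxed to $d\le5$ by changing one factor, and no admissible splitting relaxes it further. For $3\le d\le5$, uniform sampling still loses a power of $N$ against graded sampling, and no choice of network or optimizer recovers it. The analysis does not cover signed sources, or freely chosen nodes in the case $sd=m\alpha$. It also remains open whether an empirical Ritz loss based on \eqref{eqn:S} can attain the optimal orders.

\end{document}
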